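# When is a random rough surface black? Two-sided bounds for the reflectivity of textured absorbers in solar cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the statistical parameters for which a random rough surface stops reflecting light. The surface is a smooth, nondegenerate, periodized stationary random graph, for example a Gaussian one, and it bounds a semi-infinite absorbing dielectric. Let $\sigma$ be its root mean square height and $\ell$ its correlation length, in units of a reference wavelength. Let $Q$ be the mean reflectivity, averaged over a frequency band and all incident directions. We bound $Q$ above and below by powers of $\min\{1,(1+\ell)/\sigma\}$. The bounds hold for the three-dimensional Maxwell equations when $\ell$ is bounded below, and for the TE model for all $\ell$. They are uniform in the period, and they require neither small contrast nor a separation between $\ell$ and the wavelength. In these settings, $Q\to0$ if and only if $\sigma\to\infty$ and $\sigma/\ell\to\infty$. For a fixed period, the upper bound also holds at each single frequency and angle away from Rayleigh anomalies.

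**AMS subject classifications:** 35J05, 35Q61, 35R60, 49Q10, 78A45

**Key words:** Random rough surface, solar cell, black silicon, optimal design, Maxwell equations, positive commutator.

## 1 Introduction

A polished silicon surface returns about a third of the light that falls on it. When the same surface is etched into a deep random relief, it looks black. Random textures are therefore widely used to reduce the reflection loss of solar cells.

The choice of texture was formulated as a random PDE-constrained optimization problem by Bao, Cao, Lin and van Wyk [2]. Li, Bao, Cao and Lin [14] minimize the mean reflectivity over the height and correlation length by stochastic gradient descent, at one frequency, over a band, and over a range of angles. Their convergence theorem concerns the gradient of the objective. It leaves open how small the objective can be and which parameters make it small.

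The existing explanations of low reflection treat special regimes. Features much narrower than the wavelength act as a graded effective medium [6, 17], while much wider features are described by multiple reflection of rays. The range between these limits has been studied numerically [8, 9]. Perturbation theory [19] requires small heights, and the recent analysis of rough interfaces in [11] uses a paraxial scaling. The adiabatic theory of tapers [12] follows individual modes. In a deep random texture, however, the modes become dense as the period grows, new modes pass through cutoff, and the cross-section changes topology at every peak and saddle. We know of no earlier proof that deep random textures with wavelength-size features have small reflectivity, even for the Helmholtz equation.

In this work we prove this, together with a converse. More specifically, let the graph of $f(x)=\sigma g(x/\ell)$ separate air from an absorbing dielectric, where $g$ satisfies the assumptions of Section 2.2. We show that the broadband, hemispherical mean reflectivity satisfies

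$$cX^{36}\le Q\le CX^{\gamma},\qquad X=\min\Big\{1,\frac{1+\ell}{\sigma}\Big\},$$

for some $\gamma>0$, with constants independent of the period. For the Maxwell equations, $C$ depends on a lower bound for $\ell$. The exponents do not match, but the resulting criterion for $Q\to0$ is exact. Our absorber is semi-infinite, so we study the loss at the entrance surface and not the light trapping due to the rear contact in [14].

The upper bound rests on the fact that a graph with the denser medium below pushes light downward. The Rellich identity [4, 5] expresses this for the vertical momentum. We use a smooth step function of that momentum, in the spirit of positive commutator methods [13], since it distinguishes reflected from incident light. Positivity then holds up to an exact derivative in the surface height, and this derivative averages out where the surface is steep. No local modes are needed.

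Section 2 formulates the problems and states the results. Section 3 gives field estimates that hold for all profiles. The upper and lower bounds are proved in Sections 4 and 5.

## 2 Mathematical formulation of the design problems

### 2.1 The scattering model

Write points as $(x,z)\in\mathbb R^d\times\mathbb R$. The case $d=2$ is the full Maxwell system. For $d=1$, the fields do not depend on the remaining coordinate, and electric fields and sources point along it. This is the TE model of [14].

Fix a band of wavenumbers $I=[k_1,k_2]$ with $0<k_1<k_2$. We assume that the permittivity of the absorber satisfies

$$\varepsilon(k)\text{ is holomorphic near }I,\qquad \operatorname{Re}\varepsilon>1,\quad \operatorname{Im}\varepsilon>0\ \text{ on }I. \tag{2.1}$$

Let $f\in C^3(\mathbb R^d)$ be $\Lambda$-periodic in each variable. Put $\mathbb T=[0,\Lambda)^d$ and $D_f=\{x\in\mathbb T,\ z<f(x)\}$. Let $\varepsilon_f=\varepsilon$ below the graph and $\varepsilon_f=1$ above it. The fields satisfy

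$$\operatorname{curl}\operatorname{curl}E-k^2E=J:=k^2(\varepsilon_f-1)E,\qquad H=(ik)^{-1}\operatorname{curl}E. \tag{2.2}$$

For a quasi-momentum $\tau\in\mathbb R^d$, let $\xi_n=\tau+2\pi n/\Lambda$ and $\eta_n=(k^2-|\xi_n|^2)^{1/2}$, $n\in\mathbb Z^d$. We exclude the Rayleigh anomalies $\eta_n=0$, which occur at finitely many $k\in I$. A *channel* $j$ consists of an order with $|\xi_n|<k$ and one of $d$ orthonormal polarizations. Its plane waves of unit flux are

$$w_j^\pm=(\Lambda^d\eta_j)^{-1/2}\,\mathbf p_j^\pm e^{i\xi_j\cdot x\pm i\eta_jz}.$$

Let $E_j$ be the quasi-periodic solution of (2.2) that decays exponentially as $z\to-\infty$ and satisfies

$$E_j=w_j^-+\sum_iS_{ij}w_i^++\text{evanescent orders},\qquad z>\max f.$$

Its reflectivity is $R_j=\sum_i|S_{ij}|^2$. Above the surface the fields are divergence free, so the boundary term in Green's formula is the usual Wronskian in $z$. In particular,

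$$R_j+k^2\operatorname{Im}\varepsilon\int_{D_f}|E_j|^2=1. \tag{2.3}$$

We use the following standard facts about gratings [3]. The problem truncated by transparent boundary conditions is Fredholm of index zero, and is locally holomorphic in $k$ away from anomalies. It is uniquely solvable, because a homogeneous solution vanishes in the absorber and then everywhere by unique continuation. Consequently, the outgoing solution for a source with bounded vertical support is the limit of the square-integrable solutions as $\operatorname{Im}k\downarrow0$.

### 2.2 Random surfaces

Let $f(x)=\sigma g(x/\ell)$, where $g$ is a real stationary $C^3$ random field of period $\Lambda/\ell$. With $A(x)=1+\|g\|_{C^3(B_1(x))}$, we assume

$$\mathbb E A(0)^n\le K_n\quad(n\ge1),\qquad \mathbb P(|\nabla g(0)|\le t)\le K_0t^d\quad(t>0). \tag{2.4}$$

The main example is the Gaussian Karhunen–Loève model of [14], with its covariance periodized. For $N=\Lambda/\ell\ge1$ and a truncation order $N\le P\le\infty$, the covariance of $g$ is

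$$\pi^{d/2}N^{-d}\sum_{|n|\le P}e^{-\pi^2|n|^2/N^2}e^{2\pi in\cdot x/N}.$$

The variance of each derivative is bounded uniformly in $N$ and $P$. The covariance of $\nabla g(0)$ is a multiple of the identity that is uniformly bounded below. By Sobolev embedding, (2.4) holds with absolute constants. A fixed periodic Morse function with a uniform random shift also satisfies (2.4).

### 2.3 Design problems and main results

Write $R(k,\xi,\mathbf p)$ for the reflectivity of one incident plane wave. Problem (I) of [14] minimizes $\mathbb ER$ over $(\sigma,\ell)$. Problems (II) and (III) minimize its integrals over the wavelength and over the angle, respectively.

We also combine the two averages. Let $\mathcal R(f)$ be the mean of $R$ over the polarizations and over $\{k\in I,\ |\xi|<k\}$ with the measure $dk\,d\xi$, which represents diffuse illumination. Set

$$Q=\mathbb E\,\mathcal R(f),\qquad X=\min\{1,(1+\ell)/\sigma\}.$$

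**Theorem 2.1.** *Assume (2.1) and (2.4). There are $\gamma>0$, $b\in[0,2)$ and $c,C>0$, depending only on $I$, $\varepsilon$ and the $K_n$, such that*

$$cX^{36}\le Q\le C(1+\ell^{-1})^bX^\gamma\qquad\text{for all }\sigma,\ell,\Lambda. \tag{2.5}$$

*For $d=1$ one can take $b=0$ and any fixed $\gamma\in(0,2/7)$. If $\varepsilon$ is constant, the upper bound depends on $\varepsilon$ only through a bound for $|\varepsilon|$, so it is uniform as $\operatorname{Im}\varepsilon\downarrow0$.*

**Theorem 2.2.** *Under the same assumptions, fix $\Lambda$ and an incident wave with $k\in I$ at which there is no Rayleigh anomaly. Then*

$$\mathbb ER\le C(1+\ell^{-1})^bX^\gamma,$$

*where $C$ now also depends on $\Lambda$ and the incident wave.*

**Corollary 2.3.** *Consider a sequence of surfaces satisfying (2.4) with common constants, with $\inf\ell>0$ if $d=2$. Then*

$$Q\to0\quad\Longleftrightarrow\quad \sigma\to\infty\ \text{ and }\ \sigma/\ell\to\infty .$$

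*If these conditions hold and $\Lambda$ is fixed, then for the present geometry the objectives of Problems (II) and (III), and of Problem (I) away from anomalies, also tend to zero.*

The corollary follows from the two theorems and dominated convergence. Thus the infimum of $Q$ over unrestricted heights is zero and is not attained, and the corollary describes the minimizing sequences.

For fixed $\tau$ and a quantity $F$ depending on the solution, write

$$[\![F]\!]=\int_I\sum_jF(E_j)\,dk. \tag{2.6}$$

Then $\mathcal R(f)$ is a fixed multiple of the mean of $\Lambda^{-d}[\![R_j]\!]$ over $\tau\in[0,2\pi/\Lambda)^d$. Replacing $\Lambda$ by an integer multiple does not change $\mathcal R(f)$. Whenever we use (2.6), we may therefore assume that $\Lambda$ exceeds a large fixed constant. Inner products are antilinear in the first argument.

## 3 Field estimates independent of the profile

**Theorem 3.1.** *There is $C=C(I,\varepsilon)$ such that, for all $f$, $\tau$ and $\Lambda\ge4$,*

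$$\sup_{y\in\mathbb R^{d+1}}\big[\!\big[\,\|(E_j,H_j)\|^2_{L^2(B_1(y))}\big]\!\big]\le C. \tag{3.1a}$$

*For fixed $\Lambda,k,\tau$ without anomaly, there is $C'$ independent of $f$ such that*

$$\sup_y\|(E_j,H_j)\|^2_{L^2(B_1(y))}\le C'. \tag{3.1b}$$

Estimate (3.1a) reflects the physical principle that intensity summed over channels is limited by the density of states [18]. The use of a complex frequency to control a frequency average is also familiar in photonics [15].

Caccioppoli's inequality, applied to (2.2) and to $\operatorname{curl}(\varepsilon_f^{-1}\operatorname{curl}H)=k^2H$, together with $\operatorname{div}H=0$, gives

$$\|E\|_{L^2(B_1)}+\|H\|_{H^1(B_1)}\le C\min\{\|E\|_{L^2(B_2)},\|H\|_{L^2(B_2)}\}. \tag{3.2}$$

The constant does not depend on $f$.

### 3.1 Proof of estimate (3.1a)

Let $J_0$ be a smooth source supported in a unit ball, extended with quasi-momentum $-\tau$. Integrals below are over one cell. We first show that

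$$\Big[\!\Big[\,\Big|\int E_j\cdot J_0\Big|^2\Big]\!\Big]\le C\|J_0\|_{L^2}^2. \tag{3.3}$$

Choose an open rectangle in the upper half-plane whose base contains a neighbourhood of $I$, and on which $\varepsilon$ is holomorphic and $\operatorname{Im}(k\varepsilon(k))>0$. For $k$ in the rectangle, the Lax–Milgram theorem gives a solution $U_k\in H(\operatorname{curl})$ of $\operatorname{curl}\operatorname{curl}U-k^2\varepsilon_fU=J_0$, holomorphic in $k$. The function

$$h(k)=\operatorname{Im}\big(k\langle J_0,U_k\rangle\big)=\operatorname{Im}k\,\|\operatorname{curl}U_k\|^2+|k|^2\int\operatorname{Im}(k\varepsilon_f)|U_k|^2$$

is harmonic and nonnegative. At the centre $k_*$ of the rectangle,

$$c\|U_{k_*}\|^2\le h(k_*)\le C\|J_0\|\|U_{k_*}\|,$$

so $h(k_*)\le C\|J_0\|^2$. The Poisson representation of nonnegative harmonic functions yields $\int_Ih(k+i0)\,dk\le C\|J_0\|^2$.

For real $k$ without anomaly, Green's formula shows that $h(k+i0)/k$ is the sum of the flux $F_k$ radiated by $U_k$ and the absorbed flux. Now apply the bilinear Green formula to $E_j$ and $U_k$. Only the pairing of $w_j^-$ with the oppositely directed wave in $U_k$ contributes. Hence

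$$\sum_j\Big|\int E_j\cdot J_0\Big|^2=4F_k\le 4h(k+i0)/k,$$

which proves (3.3).

Let $\theta_\delta$ be a mollifier of radius $\delta<1$. Since $H=(ik)^{-1}\operatorname{curl}E$, (3.3) gives $[\![\,|(\theta_\delta*H_j)(y)|^2]\!]\le C_\delta$ for every $y$. By (3.2),

$$\|H_j-\theta_\delta*H_j\|_{L^2(B_1(y))}\le C\delta\|H_j\|_{L^2(B_4(y))}.$$

Let $I_n$ be the set of $k\in I$ where $\sup_y\sum_j\|H_j\|^2_{L^2(B_1(y))}\le n$, and put

$$Z_n=\sup_y\int_{I_n}\sum_j\|H_j\|^2_{L^2(B_1(y))}\,dk<\infty.$$

The last two estimates give $Z_n\le C_\delta+C\delta^2Z_n$. Fix $\delta$ small, let $n\to\infty$, and use (3.2). This proves (3.1a).

For constant $\varepsilon$ we have $\operatorname{Im}(k\varepsilon_f)\ge\operatorname{Im}k$ in the first quadrant. The constants then depend only on $I$ and a bound for $|\varepsilon|$. ∎

### 3.2 Proof of estimate (3.1b)

Write $E=E_j$. By (2.3), $\|E\|_{L^2(D_f)}+\|J\|_{L^2}\le C$. The $n$th Fourier coefficient of $E-w_j^-$ is

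$$(\mathrm{Id}+k^{-2}\nabla_n\nabla_n^{\top})\Big(\frac{i}{2\eta_n}e^{i\eta_n|\cdot|}*J_n\Big),\qquad \nabla_n=(i\xi_n,\partial_z).$$

For evanescent orders these operators are uniformly bounded on $L^2(\mathbb R)$, as their Fourier multipliers show. For propagating orders the kernel is a transverse plane wave on each side of the origin, plus a multiple of the delta function. Therefore

$$E=\sum_\alpha c_\alpha(z)w_\alpha+E',\qquad \|E'\|_{L^2}\le C,\qquad c_\alpha'(z)=\pm\frac i2\int_{\mathbb T}\bar w_\alpha\cdot J\,dx.$$

Here $w_\alpha$ runs over the finitely many waves $w_i^\pm$, and the sign is that of the vertical wavenumber $\zeta_\alpha$. We have $\|c'_\alpha\|_{L^2}\le C$, and $\sum|c_\alpha|^2\le2$ for $z>\max f$.

Fix one vertical wavenumber $\zeta$ and put $E^\zeta=\sum_{\zeta_\alpha=\zeta}c_\alpha w_\alpha$. Integrating the derivative of $\sum_{\zeta_\alpha=\zeta}|c_\alpha|^2$ gives

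$$\sum_{\zeta_\alpha=\zeta}|c_\alpha(z)|^2\le2+\|E^\zeta\|_{L^2(D_f)}\|J\|_{L^2}.$$

Distinct exponentials are linearly independent. We can thus choose $\psi\in C_c^\infty(0,1)$ with $\int\psi(t)e^{-i\zeta_\alpha t}dt=\mathbf 1_{\zeta_\alpha=\zeta}$ for all $\alpha$. With convolution in $z$, the bounds on $c'_\alpha$ and $E'$ give $\|\psi*E-E^\zeta\|_{L^2}\le C$.

The value of $\psi*E$ at a point uses only values of $E$ vertically below that point. Since $D_f$ is a subgraph,

$$\|\psi*E\|_{L^2(D_f)}\le C\|E\|_{L^2(D_f)}\le C.$$

Thus all $c_\alpha$ are bounded independently of $f$. Together with (3.2), this proves (3.1b). ∎

## 4 The upper bound for the reflectivity

For $d=2$, let $r(x)$ be the largest $r\in(0,1]$ such that

$$\sup_{B_r(x)}\big(r|\nabla^2f|+r^2|\nabla^3f|\big)\le\tfrac12\big(1+|\nabla f(x)|^2\big)^{1/2}.$$

For $d=1$, put $r\equiv1$. In this section $[\![\cdot]\!]$ means either (2.6) or evaluation at a single solution. We denote the corresponding left side of (3.1a) or (3.1b) by $B$.

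**Theorem 4.1.** *There is $b\in[0,2)$, with $b=0$ for $d=1$, such that for all $T\ge1$ and $M>0$,*

$$[\![R_j]\!]\le[\![e^{-T^2\eta_j^2}]\!]+CBT\int_{|\nabla f|\le2M}r^{-b}dx+CBT^2\int_{|\nabla f|\ge M}r^{-b}\Big(\frac{|\nabla^2f|}{|\nabla f|^2}+\frac1{r|\nabla f|}\Big)dx. \tag{4.1}$$

*The integrals are over subsets of $\mathbb T$. The constants $b$ and $C$ depend only on $I$ and a bound for $|\varepsilon|$.*

The proof uses two lemmas.

### 4.1 The field along vertical lines

Let $\nu(x)$ be the upward unit normal at $(x,f(x))$. Define

$$e=E\quad(z<f(x)),\qquad e=E+(\varepsilon^{-1}-1)(E\cdot\nu)\nu\quad(z>f(x)),$$

and put $e_\nu=e\cdot\nu$. By the transmission conditions, $e$ has no jump. Moreover,

$$E=e+(\varepsilon-1)\mathbf 1_{z>f}\,e_\nu\,\nu. \tag{4.2}$$

For a function $w(z)$ attached to each solution, set $\|w\|_*^2=\sup_y[\![\int_y^{y+1}|w|^2dz]\!]$.

**Lemma 4.2.** *Each $e$ is continuous and piecewise $C^1$ with bounded derivatives. For $w=e$ or $w=e_\nu$,*

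$$\|w(x,\cdot)\|_*^2+r(x)^2\|\nabla_xw(x,\cdot)\|_*^2\le CB\,r(x)^{-b}.$$

*Proof.* For $d=1$ we have $e=E$, $e_\nu=0$ and $|\Delta E|\le C|E|$, so interior estimates suffice.

For $d=2$ we use two classical interior estimates for $\operatorname{div}(\varepsilon_f\nabla v)=\operatorname{div}F$. They apply to complex $\varepsilon$, because the real and imaginary parts of $v$ solve a strongly elliptic system.

1. For some $p\in(2,6]$ independent of the interface, the $L^p$ norm of $\nabla v$ on a ball is bounded by $C(\|\nabla v\|_{L^2}+\|F\|_{L^p})$ on a larger ball [10, 16].
2. If the interface is a $C^3$ graph and $m=0,1$, the same holds with piecewise $C^{m,1/2}$ norms in place of $L^p$ norms. The constant then depends on the $C^3$ norm of the graph. This is the Schauder estimate for transmission problems (see [1]).

On a ball, choose a potential $W$ with $\operatorname{curl}W=ikH$ that is one derivative smoother than $H$ [7]. Then $E=W+\nabla v$, and $v$ solves the equation above with $F=-\varepsilon_fW$. Since $H\in H^1$, we have $W\in H^2\subset C^{1/2}$. The first estimate gives

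$$\|(E,H)\|_{L^p(B_3)}\le C\|(E,H)\|_{L^2(B_6)}.$$

Next rescale $B_r(x,z)$, with $r=r(x)$, to unit size. Divide the defining function $z-f$ by $r(1+|\nabla f(x)|^2)^{1/2}$. Its rescaled gradient lies within $1/2$ of $\nu(x)$, and its second and third derivatives are bounded. The interface is therefore uniformly $C^3$ in the rescaled ball.

The second estimate with $m=0$ bounds $E$. Then $\operatorname{curl}H$ is bounded and $\operatorname{div}H=0$, so $H\in C^{1/2}$ and $W\in C^{1,1/2}$. The estimate with $m=1$ now gives, off the interface,

$$|E(x,z)|+r|\nabla E(x,z)|\le Cr^{-3/2}\|(E,H)\|_{L^2(B_r(x,z))}.$$

Square this and integrate over $z\in(y,y+1)$. The result is at most $Cr^{-2}$ times the integral of $|(E,H)|^2$ over a cylinder of radius $r$ and height $3$. By Hölder's inequality, it is at most

$$Cr^{-4/p}\|(E,H)\|^2_{L^2(B_6(x,y))}.$$

Since $|\nabla\nu|\le C/r$, the lemma follows with $b=4/p$. ∎

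### 4.2 An identity on the line

Let $m_s(t)=(\pi T^2)^{-1/4}e^{-(t-s)^2/2T^2}$, and let $\Pi$ be the projection of $L^2(\mathbb R)$ onto positive frequencies. The symmetric operator $\Phi=\int m_s\Pi m_s\,ds$ is the Fourier multiplier with symbol

$$\varphi(\zeta)=\frac T{\sqrt\pi}\int_{-\infty}^\zeta e^{-T^2t^2}dt.$$

For $\eta\ge0$ we have $\varphi(\eta)\ge\frac12$ and $\varphi(-\eta)\le\frac12e^{-T^2\eta^2}$. The kernel of $\Phi$ has Gaussian decay away from the diagonal. Hence $\Phi$ acts on uniformly locally square-integrable functions and preserves exponential decay at either end.

**Lemma 4.3.** *There is a sesquilinear form $G[w,w'](y)$, continuously differentiable in $y$, with*

$$[\![\,|G[w,w']|+T|\partial_yG[w,w']|\,]\!]\le CT^2\|w\|_*\|w'\|_*, \tag{4.3}$$

*such that every bounded scalar or vector function $w$ decaying exponentially at $-\infty$ satisfies*

$$\langle\Phi w,\mathbf 1_{t<y}w\rangle=\int_{-\infty}^y\|\Pi m_sw\|^2ds+\frac i{4\pi}\Big|\int m_yw\,dt\Big|^2+\partial_yG[w,w](y). \tag{4.4}$$

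*Proof.* Put

$$N(s)=\langle\Pi m_sw,m_sw'\rangle,\qquad \omega(s,y)=\langle\Pi m_sw,(\mathbf 1_{t<y}-\mathbf 1_{s<y})m_sw'\rangle.$$

The difference of the indicators vanishes unless $|t-s|\ge|y-s|$. By the Cauchy–Schwarz inequality,

$$[\![\,|\omega(s,y)|\,]\!]\le Ce^{-(y-s)^2/4T^2}\|w\|_*\|w'\|_*,\qquad [\![\,|N|+T|N'|\,]\!]\le C\|w\|_*\|w'\|_*.$$

Define

$$G(y)=\iint\omega(s,y')\,(\mathbf 1_{y'<y}-\mathbf 1_{s<y})\,ds\,dy'-\frac{T^2}2N(y).$$

The integrand vanishes unless $y$ lies between $s$ and $y'$. Differentiation gives

$$G'(y)=\int\omega(s,y)\,ds-\int\omega(y,y')\,dy'-\frac{T^2}2N'(y). \tag{4.5}$$

These formulas imply (4.3).

Now take $w'=w$. The left side of (4.4) equals $\int_{-\infty}^yN+\int\omega(s,y)\,ds$. With $v(t)=(m_yw)(y+t)$,

$$\int\omega(y,y')\,dy'=-\langle\Pi v,tv\rangle.$$

Since $\partial_ym_y=T^{-2}(t-y)m_y$, the real part of this expression is $-\frac{T^2}2N'(y)$. By Plancherel's theorem, its imaginary part is

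$$-\frac1{4\pi}\int_0^\infty\partial_\zeta|\hat v|^2d\zeta=\frac{|\hat v(0)|^2}{4\pi}.$$

Substitution into (4.5) proves (4.4). ∎

### 4.3 Proof of Theorem 4.1

Let $\Phi$ act in $z$ and write $E=E_j$. Then $\Phi E$ solves the vacuum equation in (2.2) with source $\Phi J$. As $z\to+\infty$, it approaches

$$\varphi(-\eta_j)w_j^-+\sum_i\varphi(\eta_i)S_{ij}w_i^+.$$

Apply Green's formula to $\Phi E$ and $E$, and use $\langle\Phi J,E\rangle=\langle J,\Phi E\rangle$. We obtain

$$\operatorname{Im}\langle\Phi E,J\rangle=\varphi(-\eta_j)-\sum_i\varphi(\eta_i)|S_{ij}|^2\le\tfrac12\big(e^{-T^2\eta_j^2}-R_j\big). \tag{4.6}$$

Fix $x$, and let $\mathbf 1_\mp$ be the indicators of $z<f(x)$ and $z>f(x)$, respectively. By (4.2), the contribution of this vertical line to $k^{-2}\langle\Phi E,J\rangle$ is

$$(\varepsilon-1)\langle\Phi e,\mathbf 1_-e\rangle+|\varepsilon-1|^2\langle\Phi\mathbf 1_+e_\nu,\mathbf 1_-e_\nu\rangle.$$

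Deleting $\mathbf 1_+$ does not change the imaginary part, since $\langle\Phi\mathbf 1_-e_\nu,\mathbf 1_-e_\nu\rangle$ is real.

Apply (4.4) to $e$ and to $e_\nu$. Its first two terms contribute nonnegative quantities to the imaginary part, with the factors $\operatorname{Im}\varepsilon$, $\operatorname{Re}\varepsilon-1$ and $|\varepsilon-1|^2$. Therefore (4.6) implies

$$R_j\le e^{-T^2\eta_j^2}-2\int_{\mathbb T}(\partial_y\mathcal G)(x,f(x))\,dx, \tag{4.7}$$

where

$$\mathcal G(x,y)=k^2\operatorname{Im}\Big((\varepsilon-1)G[e,e](y)+|\varepsilon-1|^2G[e_\nu,e_\nu](y)\Big)$$

and the forms are evaluated on the line through $x$. By Lemma 4.2, dominated convergence and (4.3), $\mathcal G$ is $C^1$ and

$$[\![\,|\mathcal G|+T|\partial_y\mathcal G|+r|\nabla_x\mathcal G|\,]\!]\le CBT^2r^{-b}. \tag{4.8}$$

Let $\chi=\chi_0(|\nabla f|/M)$, where $\chi_0$ is smooth, takes values in $[0,1]$, vanishes on $[0,1]$ and equals one on $[2,\infty)$. The part of the integral in (4.7) with weight $1-\chi$ is bounded directly by (4.8). This gives the second term of (4.1).

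For the remaining part put $\mathbf v=\chi\nabla f/|\nabla f|^2$. Since $\mathbf v\cdot\nabla f=\chi$, the chain rule and periodicity give

$$\int_{\mathbb T}\chi\,(\partial_y\mathcal G)(x,f(x))\,dx=-\int_{\mathbb T}\big(\mathcal G\operatorname{div}\mathbf v+\mathbf v\cdot\nabla_x\mathcal G\big)(x,f(x))\,dx.$$

We have $|\mathbf v|\le|\nabla f|^{-1}$ and $|\operatorname{div}\mathbf v|\le C|\nabla^2f||\nabla f|^{-2}$. Thus (4.8) gives the third term of (4.1). ∎

### 4.4 Proof of the upper bounds in Theorems 2.1 and 2.2

We may assume $X<1$. Write $A=A(x/\ell)$ and $q=|\nabla g(x/\ell)|\le A$. The definition of $r$ gives $r\ge\min\{1,\ell q/(4A)\}$. Hence

$$r^{-1}\le4(1+\ell^{-1})\frac Aq,\qquad \frac{|\nabla^2f|}{|\nabla f|^2}+\frac1{r|\nabla f|}\le\frac{5XA}{q^2}.$$

Fix $0<a<(d-b)/2$. By (2.4) and Hölder's inequality, $\mathbb E[A^3\mathbf 1_{q\le t}]\le Ct^{b+2a}$. Summing over dyadic ranges of $q$, we find for $\mu>0$ that

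$$\mathbb E[(A/q)^b\mathbf 1_{q\le2\mu}]\le C\mu^{2a},\qquad \mathbb E[A^{1+b}q^{-2-b}\mathbf 1_{q\ge\mu}]\le C\mu^{2a-2}.$$

There are at most $C\Lambda^d$ propagating orders, and $k\,dk=\eta_n\,d\eta_n$. Thus $[\![e^{-T^2\eta_j^2}]\!]\le C\Lambda^dT^{-2}$ for the bracket (2.6).

Take $M=\mu\sigma/\ell$ in (4.1), use (3.1a) and stationarity, and average over $\tau$. This yields

$$Q\le C(1+\ell^{-1})^b\big(T^{-2}+T\mu^{2a}+T^2X\mu^{2a-2}\big).$$

The choices $\mu^2=TX$ and $T=X^{-a/(3+a)}$ prove the upper bound in (2.5), with $\gamma=2a/(3+a)$. For $d=1$, every $a<1/2$ is allowed, which gives every $\gamma<2/7$. The uniformity for constant $\varepsilon$ follows from the end of Section 3.1.

For Theorem 2.2, repeat the calculation for a single solution, using (3.1b) and $e^{-T^2\eta_j^2}\le(T\eta_j)^{-2}$. ∎

## 5 The lower bound for the reflectivity

A shallow surface reflects grazing light, and a gently sloping surface reflects from its exposed flat parts. To make the second statement precise, fix $\delta\in(0,1)$. Call $x_0$ a *hilltop* if

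$$f(x)\le f(x_0)+|x-x_0|\ \text{ for all }x,\qquad |f(x)-f(x_0)|\le\delta\ \text{ for }|x-x_0|\le1/\delta.$$

Let $\mathcal H$ be the set of hilltops in $\mathbb T$, and put $\|f\|_{10}=(\Lambda^{-d}\int_{\mathbb T}|f|^{10})^{1/10}$.

**Theorem 5.1.** *There are $c,\delta>0$, depending only on $I$ and $\varepsilon$, such that every profile satisfies*

$$\mathcal R(f)\ge c\,(1+\|f\|_{10})^{-12}, \tag{5.1a}$$

$$\mathcal R(f)\ge c\,\Lambda^{-d}|\mathcal H|. \tag{5.1b}$$

For a propagating order $\xi\neq0$, let $\mathbf s_\xi=\mathbf e_z\times\xi/|\xi|$ if $d=2$, and let $\mathbf s_\xi$ be the TE direction if $d=1$. Define

$$u(z)=\Lambda^{-d}\int_{\mathbb T}E\cdot\mathbf s_\xi\,e^{-i\xi\cdot x}dx.$$

Gradients do not contribute to this component, so (2.2) gives

$$-u''-\eta^2u=F:=\Lambda^{-d}\int_{\mathbb T}J\cdot\mathbf s_\xi\,e^{-i\xi\cdot x}dx. \tag{5.2}$$

For $z>\max f$ we write $u=u^-e^{-i\eta z}+u^+e^{i\eta z}$.

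### 5.1 Proof of estimate (5.1a)

Take the incident wave $\mathbf s_\xi e^{i\xi\cdot x-i\eta z}$ of unit amplitude. Then $u^-=1$ and $R\ge|u^+|^2$, and (2.3) gives $\Lambda^{-d}\int_{D_f}|E|^2\le C\eta$.

Let $L=C_0(1+\|f\|_{10})^2$ with $C_0\ge1$. Test (5.2) against $\chi(z)\sin(\eta z)/\eta$, where $\chi$ is a smooth cutoff equal to zero below $-L-1$ and one above $-L$. The Wronskian at $+\infty$ is $1+u^+$, so

$$|1+u^+|\le\int_{-L-1}^\infty|z||F|\,dz+CL\|u\|_{L^2(-L-1,-L)}.$$

By the Cauchy–Schwarz inequality on $D_f\cap\{z>-L-1\}$, the square of the first term is at most $C\eta L^3$.

For the second term, split the integral defining $u$ into absorber and air. The fraction of $\mathbb T$ where $f\le-L$ is at most $(C_0L)^{-5}$. Consequently,

$$|1+u^+|^2\le C\eta L^3+CC_0^{-5}L^{-3}\mathcal E,\qquad \mathcal E=\Lambda^{-d}\int_{\mathbb T\times(-L-1,-L)}|E|^2.$$

Averaging (3.1a) over $\tau$ gives $\iint\eta^{-1}\mathcal E\,d\xi\,dk\le C$. For small $\eta_0$, the set $\{(k,\xi):\eta\le\eta_0\}$ has measure comparable to $\eta_0^2$. The mean of $\mathcal E$ on this set is therefore at most $C/\eta_0$.

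Take $\eta_0=c_0L^{-3}$, first with $c_0$ small and then with $C_0$ large. The mean of $|1+u^+|^2$ on the set is then at most $1/4$, so the mean of $|u^+|^2$ is at least $1/4$. Hence $\mathcal R(f)\ge cL^{-6}$. ∎

### 5.2 Proof of estimate (5.1b)

We compare the field with a beam reflected by a flat interface. Put $\eta'=(k^2\varepsilon-|\xi|^2)^{1/2}$ with $\operatorname{Im}\eta'>0$, and let $\rho=(\eta-\eta')/(\eta+\eta')\neq0$. Set

$$U(\xi,z)=e^{-i\eta z}+\rho e^{i\eta z}\quad(z>0),\qquad U(\xi,z)=(1+\rho)e^{-i\eta'z}\quad(z<0).$$

Fix a nonzero real $\chi\in C_c^\infty(\{0<|\xi|<k_1/2\})$ and define

$$V(x,z)=(2\pi)^{-d}\int\frac{\chi(\xi)}{2i\eta}\,\mathbf s_\xi\,e^{-i\xi\cdot x}U(\xi,z)\,d\xi.$$

On the support of $\chi$ we have $|\xi|/\eta\le1/\sqrt3$. Integration by parts, with exponential decay for $z<0$, shows that $V$ decays faster than any power in the region $z\le|x|$, uniformly for $k\in I$.

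Let $x_0$ be a hilltop and $z_0=f(x_0)$. Let $\varepsilon_0$ be the permittivity for the flat interface $z=z_0$. For the solution $E_j$, test (5.2) at $\xi=\xi_n$ against $U(\xi_n,z-z_0)$. The Wronskian is

$$2i\eta_n\big(\rho\,u_n^-e^{-i\eta_nz_0}-u_n^+e^{i\eta_nz_0}\big).$$

Multiply by $\chi(\xi_n)e^{i\xi_n\cdot x_0}/(2i\eta_n)$ and sum over $n$. We obtain

$$Y_j^-(x_0)-Y_j^+(x_0)=k^2\int_{\mathbb R^{d+1}}(\varepsilon_f-\varepsilon_0)\,E_j\cdot V(x-x_0,z-z_0)\,dx\,dz, \tag{5.3}$$

where

$$Y_j^-(x)=\sum_n(\chi\rho)(\xi_n)u_n^-e^{i\xi_n\cdot x-i\eta_nf(x)},\qquad Y_j^+(x)=\sum_n\chi(\xi_n)u_n^+e^{i\xi_n\cdot x+i\eta_nf(x)}.$$

In coordinates centred at $(x_0,z_0)$, the integrand is supported in

$$\{z\le|x|\}\cap\big(\{|z|\le\delta\}\cup\{|x|\ge1/\delta\}\big).$$

Split this set into unit cubes. The $L^2$ norms of $\sup_{k\in I}|V|$ on the pieces sum to at most $C\delta^{1/2}$. Minkowski's inequality and (3.1a) give $[\![\,|Y_j^--Y_j^+|^2]\!]\le C\delta$ at $x_0$. On the other hand, for large $\Lambda$,

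$$\sum_j|Y_j^-|^2=\Lambda^{-d}\sum_n|(\chi\rho)(\xi_n)|^2/\eta_n\ge c.$$

Fixing $\delta$ small, we conclude that $[\![\,|Y_j^+(x_0)|^2]\!]\ge c$ at every hilltop.

Now consider the operator from square-summable sequences to $L^2(\mathcal H)$ given by

$$\mathcal A\beta=\Lambda^{-d/2}\sum_n\chi(\xi_n)\beta_ne^{i\xi_n\cdot x+i\eta_nf(x)}.$$

By Poisson summation, the kernel of $\mathcal A\mathcal A^*$ is bounded by

$$\sum_{m\in\mathbb Z^d}|K(x-x'+m\Lambda,\,f(x)-f(x'))|,\qquad K(x,z)=(2\pi)^{-d}\int\chi^2e^{i\xi\cdot x+i\eta z}d\xi.$$

Both $x+m\Lambda$ and $x'$ are hilltops, so $|f(x)-f(x')|\le|x-x'+m\Lambda|$. In this region $K$ decays rapidly, and Schur's test gives $\|\mathcal A\|\le C$. Thus

$$\int_{\mathcal H}|Y_j^+|^2dx\le C\Lambda^d\sum_{\chi(\xi_n)\ne0}|u_n^+|^2\le CR_j.$$

It follows that $[\![R_j]\!]\ge c|\mathcal H|$. Averaging over $\tau$ completes the proof. ∎

### 5.3 Proof of the lower bound in Theorem 2.1

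By (2.4), $\mathbb E\|f\|_{10}\le C\sigma$. Jensen's inequality and (5.1a) give

$$Q\ge c(1+\sigma)^{-12}. \tag{5.4}$$

Let $\kappa=\max\{1,\sigma/\ell\}$. Since $X\le\kappa^{-1}+2(1+\sigma)^{-1}$, it remains to show $Q\ge c\kappa^{-36}$.

Let $C_*$ be a large constant, fixed below. If $\ell\le C_*\kappa^2$, then $\sigma\le C_*\kappa^3$ and (5.4) suffices. Suppose now that $\ell>C_*\kappa^2$.

By (2.4) and a union bound over lattice points, there is $C_1$ such that, with probability at least $1/2$,

$$A(x)\le C_1(1+|x|)^{1/2}\quad\text{for all }x.$$

On this event we touch the graph from above with a cone, as in the Alexandrov maximum principle. Put $\delta'=\delta^2/4$, and let $y$ maximize $f(x)-\delta'|x|$. Then

$$f(x)\le f(y)+\delta'|x-y|\ \text{ for all }x,\qquad |\nabla f(y)|\le\delta'.$$

Moreover,

$$\delta'|y|\le f(y)-f(0)\le2C_1\kappa\ell(1+|y|/\ell)^{1/2},$$

so $|y|\le C\kappa^2\ell$. It follows that $|\nabla^2f|\le C_2\kappa^2/\ell$ on $B_\ell(y)$, with $C_2\ge1$.

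Let $\varrho=\delta'\ell/(2C_2\kappa^2)$, and choose $C_*$ so large that $\varrho\ge1/\delta$. Then $|\nabla f|\le2\delta'$ on $B_{2\varrho}(y)$. For $x_0\in B_\varrho(y)$ we therefore have

$$|f(x)-f(x_0)|\le2\delta'|x-x_0|\qquad\text{if }|x-x_0|\le\varrho,$$

$$f(x)-f(x_0)\le\delta'|x-y|+2\delta'\varrho\le4\delta'|x-x_0|\qquad\text{if }|x-x_0|\ge\varrho.$$

Thus every point of $B_\varrho(y)$ is a hilltop, and this ball lies in $B_{C\kappa^2\ell}(0)$. By stationarity,

$$\Lambda^{-d}\,\mathbb E|\mathcal H|=\mathbb P(0\text{ is a hilltop})\ge c\Big(\frac{\varrho}{\kappa^2\ell}\Big)^d\ge c\kappa^{-8}.$$

Estimate (5.1b) now gives $Q\ge c\kappa^{-8}$, which completes the proof of Theorem 2.1. ∎
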